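\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\a}{\bm{a}}
\renewcommand{\b}{\bm{b}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\U}{\bm{U}}
\newcommand{\B}{\bm{B}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\D}{\bm{D}}
\newcommand{\R}{\bm{R}}
\newcommand{\W}{\bm{W}}
\newcommand{\HH}{\bm{H}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bE}{\bm{E}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\xhat}{\hat{\x}}
\newcommand{\bhat}{\hat{\b}}
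\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\SE}{\sin\Theta}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\matdist}{\text{mat-dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\smin}{\sigma_{\min}^{*}}
\newcommand{\smax}{\sigma_{\max}^{*}}
\newcommand{\dinit}{\delta_{\mathrm{init}}}

\begin{document}
\title{A Short Proof for Low Rank Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix of rank $r$, given the magnitudes of $m$ independent Gaussian projections of each column. Nayer, Narayanamurthy and Vaswani proved that their alternating minimization algorithm, AltMinLowRaP, converges geometrically if the matrix is right incoherent and each step receives order $nr^4$ fresh measurements. We give a short proof of this guarantee, for the same algorithm with the same thresholds. For the initialization, we condition on the projections that produce the measurements. This makes the data-dependent truncation deterministic. For the iterations, we expand the least squares step around the current estimate. The wrongly estimated signs then need no concentration bound of their own. Each of the two steps reduces to one application of an elementary bound for sample covariance matrices. The same proof shows that order $nr^3$ measurements per step are enough.
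\end{abstract}

\section{Introduction}
Phase retrieval (PR) is the problem of finding an $n$-length signal from the magnitudes of its inner products with known vectors. When these vectors are independent standard Gaussians (``standard PR''), fast non-convex methods succeed with order $n$ measurements \cite{twf,rwf}. Fewer than $n$ measurements per signal can suffice if many signals are observed and they lie in a common low dimensional subspace. This is the Low Rank PR (LRPR) model of Vaswani, Nayer and Eldar \cite{lrpr_tsp}. Its first complete guarantee was obtained by Nayer, Narayanamurthy and Vaswani \cite{nnv}, for an algorithm called AltMinLowRaP. The purpose of this paper is to prove that guarantee simply.

\subsection{Problem Setting and Notation}
The unknown is a real $n\times q$ matrix $\X^*=[\x_1^*,\dots,\x_q^*]$ of rank $r<n$. A \emph{batch} of measurements consists of independent vectors $\a_{ik}\sim\mathcal N(0,\I_n)$ and the numbers
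\[
y_{ik}:=|\a_{ik}'\x_k^*|,\qquad i=1,\dots,m,\quad k=1,\dots,q .
\]
A prime denotes transpose. Different batches are independent. Let $\X^*=\U^*\bm\Sigma^*\B^*$ be the reduced singular value decomposition (SVD), where $\B^*$ is $r\times q$ and has orthonormal rows. Write $\smax,\smin$ for the extreme diagonal entries of $\bm\Sigma^*$, and $\kappa:=\smax/\smin$.

\emph{Right Incoherence.} As in \cite{nnv}, every column of $\B^*$ is assumed to have norm at most $\mu\sqrt{r/q}$, where $\mu\ge1$. We use only the consequence
\begin{equation}\label{incoh}
\|\x_k^*\|^2\le \mu^2(\smax)^2\,r/q\le \kappa^2\mu^2\|\X^*\|_F^2/q\qquad\text{for all }k .
\end{equation}

\subsubsection*{Notation}
The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. A \emph{basis matrix} has orthonormal columns. For two $n\times r$ basis matrices, $\SE(\U_1,\U_2):=\|(\I-\U_1\U_1')\U_2\|$; this is symmetric in its arguments. We put
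\[
\bP:=\I-\U^*{\U^*}',\qquad
\dist(\xhat,\x):=\min_{\pm}\|\xhat\pm\x\|,\qquad
\matdist(\hat\X,\X^*)^2:=\sum_k\dist(\xhat_k,\x_k^*)^2 ,
\]
and $\sign(0):=1$. The letters $C$ and $c$ stand for large and small positive numerical constants that may change between uses. The constant $C_1$ is fixed.

\subsection{Our Contributions and their Novelty}
We prove the main theorem of \cite{nnv} without using any of that paper's lemmas. The outside inputs are textbook concentration inequalities \cite{versh} and the guarantee for the standard PR solver that the algorithm calls as a subroutine \cite{rwf}. Both are also inputs to \cite{nnv}. The proof in \cite{nnv} derives its two main claims from ten lemmas and uses three epsilon-net arguments. Ours needs three short lemmas and one net. Two changes account for this; see also Table~\ref{tab}.

\begin{itemize}
\item The initialization discards measurements above a threshold that depends on all of the data. In \cite{nnv}, the resulting matrix is sandwiched between two matrices with deterministic thresholds. Each is shown to concentrate, and their means are then compared. We instead condition on the inner products $\a_{ik}'\x_k^*$. The threshold becomes a constant, which we need to know only to within a constant factor.

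\item The subspace update is a least squares (LS) problem in which some responses have the wrong sign. In \cite{nnv}, its error is bounded through three random processes, one of which collects the sign errors. We instead solve for the \emph{change} in the estimate. Right or wrong, the sign does not affect the magnitude of the residual, and this magnitude is at most $|\a_{ik}'(\x_k^*-\xhat_k)|$. Hence both sides of the normal equations are blocks of one sub-Gaussian sample covariance matrix. Wrong signs matter only for its mean, which is a calculation in the plane.
\end{itemize}

\begin{table}[t]
\caption{Analyses of AltMinLowRaP. Here $\delta$ is the current error, and $\kappa,\mu$ are treated as constants.}
\label{tab}
\centering
\begin{tabular}{lllll}\toprule
 & Random threshold & LS step & Bound on sign error effect & Order of $mq$ per batch\\ \midrule
\cite{nnv} & sandwiching & three separate terms & $\delta^{3/2}$ & $nr^4$\\
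\cite{nv} & quotes \cite{nnv} & three separate terms & $\delta^{3/2}$ & $nr^3$ (first), $nr^2$ (later)\\
This paper & conditioning & one covariance matrix & $\delta^{2}$ & $nr^3$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Review of Related Work}
\subsubsection{Later analyses of LRPR}
The closest work is by Nayer and Vaswani \cite{nv}. It keeps the initialization result and the three-term decomposition of \cite{nnv}, but measures subspace error in Frobenius norm and bounds the sign error term more carefully, treating its mean and its fluctuation separately. It needs smaller batches than we do after the first one, and it also covers complex and noisy measurements. We do not reprove those extensions. The AltGDmin algorithm of \cite{altgdmin} replaces the LS step by a gradient step. Vaswani \cite{simple} gave a simplified analysis of that algorithm for linear measurements, where there are no signs to estimate.

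\subsubsection{Ideas that we borrow}
From \cite{nnv} we keep the overall induction, the reduction of the coefficient update to noisy standard PR (Lemma~\ref{lem:B}), and the short argument that the estimated coefficients are incoherent. Comparing the LS solution with a matrix whose columns lie in the true subspace goes back to Jain, Netrapalli and Sanghavi \cite{jns}. Splitting a Gaussian design vector along and across the signal is a familiar tool for spectral methods in standard PR, see, e.g., \cite{njs,luli}. The residual that we use is the one in the gradient of \cite{rwf}. Reducing its mean to two dimensions (Lemma~\ref{lem:mean}) is also standard \cite{njs}, and the second order size of the bias is known for standard PR, see, e.g., \cite{cpt}. Lemma~\ref{lem:cov} is a variant of the textbook covariance bound \cite{versh}. Our contribution is to arrange the LRPR analysis so that these tools suffice.

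\subsection{Organization}
Sec.~\ref{sec:alg} recalls the algorithm and states the guarantee. Sec.~\ref{sec:proof} proves it using three lemmas, which are proved in Appendix~\ref{app:lemmas}. Sec.~\ref{sec:concl} concludes. Appendix~\ref{app:T} justifies a remark about the failure probability and is not part of the proof.

\section{Low Rank PR: Algorithm and Guarantee}\label{sec:alg}

\subsection{AltMinLowRaP algorithm}
Algorithm~\ref{alg} is the algorithm of \cite{nnv}. It obtains the rank and a first subspace estimate from
\begin{equation}\label{YU}
\Y_U:=\frac1{mq}\sum_{ik}w_{ik}\,\a_{ik}\a_{ik}',\qquad
w_{ik}:=y_{ik}^2\,\indic_{\{y_{ik}^2\le\tau\}},\qquad
\tau:=\frac{C_Y}{mq}\sum_{ik}y_{ik}^2 .
\end{equation}
It then alternates between two updates. With the subspace fixed, the coefficients of each column are found by Reshaped Wirtinger Flow (RWF) \cite{rwf} in dimension $r$. With the coefficients and the implied signs fixed, the subspace is found by LS.

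\begin{algorithm}[t]
\caption{AltMinLowRaP \cite{nnv}}\label{alg}
\begin{algorithmic}[1]
\STATE Form $\Y_U$ from a first batch. Let $\hat r:=\max\{j:\lambda_j(\Y_U)-\lambda_n(\Y_U)\ge\omega\}$.
\STATE Let $\U^0$ consist of the $\hat r$ leading eigenvectors of $\Y_U$.
\FOR{$t=0,\dots,T$}
\STATE Take a fresh batch. For each $k$, get $\bhat_k^t$ from $T_{RWF,t}$ iterations of RWF on $\{(y_{ik},{\U^t}'\a_{ik})\}_{i\le m}$, and set $\xhat_k^t:=\U^t\bhat_k^t$.
\STATE Factor $\hat\B^t:=[\bhat_1^t,\dots,\bhat_q^t]=\R^t\B^t$ by QR, so that $\B^t=[\b_1^t,\dots,\b_q^t]$ has orthonormal rows.
\STATE Take a fresh batch. Set $\hat\U^{t+1}:=\arg\min_{\tilde\U}\sum_{ik}\big(\sign(\a_{ik}'\xhat_k^t)\,y_{ik}-\a_{ik}'\tilde\U\b_k^t\big)^2$.
\STATE Get $\U^{t+1}$ by orthonormalizing the columns of $\hat\U^{t+1}$ (QR).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee}

\begin{theorem}\label{thm}
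Assume \eqref{incoh}. Pick $0<\epsilon<1$ and $0<\dinit\le c/(\kappa\sqrt r)$, and let $\delta_t:=0.7^t\dinit$. Run Algorithm~\ref{alg} with $C_Y=9\kappa^2\mu^2$, $\omega=1.3(\smin)^2/q$, $T\ge3\log(1/\epsilon)$ and $T_{RWF,t}\ge C\log(1/\delta_t)$. Suppose that
\[
mq\ge C\kappa^8\mu^4\,nr^2/\dinit^2\qquad\text{and}\qquad m\ge C\max(r,\log q,\log n).
\]
Then, with probability (w.p.) at least $1-(T+2)(e^{-cm}+e^{-n})$, we have $\hat r=r$ and
\begin{equation}\label{concl}
\SE(\U^*,\U^t)\le\delta_t,\qquad \dist(\xhat_k^t,\x_k^*)\le C_1\delta_t\|\x_k^*\|\qquad\text{for all $k$ and all }0\le t\le T .
\end{equation}
In particular, $\SE(\U^*,\U^T)\le\epsilon$, $\dist(\xhat_k^T,\x_k^*)\le\epsilon\|\x_k^*\|$ for all $k$, and $\matdist(\hat\X^T,\X^*)\le\epsilon\|\X^*\|_F$.
\end{theorem}

The proof is in Sec.~\ref{sec:proof}. The choice $\dinit=c/(\kappa^2r)$ gives Theorem 2.1 of \cite{nnv}: the first condition becomes $mq\ge C\kappa^{12}\mu^4nr^4$, and $T_{RWF,t}$ is of order $1+\log r+\log\kappa+t$. The choice $\dinit=c/(\kappa\sqrt r)$ needs only $mq\ge C\kappa^{10}\mu^4nr^3$.

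\begin{remark}[Failure probability]\label{rem:T}
Since $m\ge C\log n$, the failure probability is at most $Cn^{-10}$, as stated in \cite{nnv}, whenever $\log(T+2)\le\frac12\min(cm,n)$. This allows $\epsilon$ to be doubly exponentially small in $\min(m,n)$. The statement in \cite{nnv} displays no restriction on $T$, but its proof spends a probability of $n^{-10}$ at every iteration and so yields $C(T+1)n^{-10}$. Our bound implies that one for every $T$. Appendix~\ref{app:T} shows that the dependence on $T$ cannot be removed.
\end{remark}

\begin{remark}[Time complexity]
With $T$ and $T_{RWF,t}$ of the smallest allowed order and $\epsilon\le\dinit$, the cost is $O(mqnr\log^2(1/\epsilon))$, as in \cite{nnv}. We give the count in Sec.~\ref{sec:time}.
\end{remark}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{Overall lemmas and proof of Theorem \ref{thm}}
There is one statement for each of the three steps that use data. In each, the probability is over the batch used by that step.

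\begin{claim}[Initialization]\label{cl:init}
Let $0<\dinit\le1$, and let $C_Y,\omega,m$ be as in Theorem~\ref{thm}. Then, w.p. at least $1-e^{-cm}-e^{-n}$, we have $\hat r=r$ and $\SE(\U^*,\U^0)\le\dinit$.
\end{claim}

\begin{lemma}[Coefficient update]\label{lem:B}
Fix an $n\times r$ basis matrix $\U^t$ with $\SE(\U^*,\U^t)\le\delta_t\le c$. Let $m\ge C\max(r,\log q)$ and $T_{RWF,t}\ge C\log(1/\delta_t)$. Then, w.p. at least $1-e^{-cm}$, we have $\dist(\xhat_k^t,\x_k^*)\le C_1\delta_t\|\x_k^*\|$ for all $k$. Here $C_1\ge1$ is a numerical constant.
\end{lemma}

\begin{claim}[Descent]\label{cl:descent}
Let $0<\delta\le\eta\le1/(10\kappa\sqrt r)$ and $mq\ge C\kappa^2\mu^2nr^2/\eta^2$. Fix an $n\times r$ basis matrix $\U^t$ and a matrix $\hat\B^t$ such that $\dist(\xhat_k^t,\x_k^*)\le\delta\|\x_k^*\|$ for all $k$. Then, w.p. at least $1-e^{-n}$, the minimizer $\hat\U^{t+1}$ is unique, it has rank $r$, and
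\[
\SE(\U^*,\U^{t+1})\le8\kappa\sqrt r\,\eta\,\delta .
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\eta:=1/(12C_1\kappa\sqrt r)$, and take the constant $c$ in the theorem small enough that $C_1\dinit\le\eta$. Since $\dinit\le\eta$, the lower bound on $mq$ in Claim~\ref{cl:descent} holds. Claim~\ref{cl:init} gives $\hat r=r$ and the subspace bound for $t=0$.

Suppose that the subspace bound holds at $t$. Each step uses a fresh batch, so we may condition on all earlier ones. Lemma~\ref{lem:B} gives the column bounds at $t$. Claim~\ref{cl:descent} with $\delta=C_1\delta_t$ then gives $\SE(\U^*,\U^{t+1})\le\frac{8}{12}\delta_t\le\delta_{t+1}$. A union bound over the initialization, $T+1$ coefficient updates and $T$ subspace updates proves \eqref{concl}. The remaining assertions follow from $\delta_T\le C_1\delta_T\le0.7^T\le\epsilon$.
\end{proof}

Both claims rely on the following bound. Its vectors need not be centered or identically distributed.

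\begin{lemma}[Sample covariance]\label{lem:cov}
Let $\z_1,\dots,\z_N$ be independent random vectors in $\mathbb R^d$. Suppose that, for every unit vector $\vv$,
\[
\max_j\|\vv'(\z_j-\E\z_j)\|_{\psi_2}\le K\qquad\text{and}\qquad\sum_j\|\vv'\z_j\|_{\psi_2}^2\le L^2 .
\]
Then, w.p. at least $1-e^{-d}$,
\[
\Big\|\sum_j\big(\z_j\z_j'-\E[\z_j\z_j']\big)\Big\|\le C\big(LK\sqrt d+K^2d\big).
\]
\end{lemma}

\subsection{Proof of Claim \ref{cl:init}}
Write $\x_k^*=\|\x_k^*\|\uu_k$ with $\uu_k$ a unit vector, and let $\xi_{ik}:=\a_{ik}'\uu_k$. These are independent standard Gaussians, and they determine $\tau$ and all the weights $w_{ik}$. Put $\gamma:=(\smin)^2/q$.

\subsubsection{A scalar event}
Let $f(\xi):=(\xi^4-\xi^2)\indic_{\{\xi^2\le8\}}$, and let $\varphi$ be the standard Gaussian density. Integration by parts gives, for $s>0$,
\[
\int_s^\infty(x^4-x^2)\varphi(x)\,dx=(s^3+2s)\varphi(s)+2\int_s^\infty\varphi(x)\,dx\le(s^3+2s+2/s)\varphi(s).
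\]
Taking $s=\sqrt8$, we get $\E f(\xi_{ik})\ge2-41e^{-4}/\sqrt\pi>1.57$. Apply Bernstein's inequality to the $\xi_{ik}^2$ and Hoeffding's inequality to the bounded variables $f(\xi_{ik})$, and take a union bound over $k$. W.p. at least $1-e^{-cm}$,
\begin{equation}\label{event}
\Big|\frac1m\sum_i\xi_{ik}^2-1\Big|\le\frac19\qquad\text{and}\qquad\frac1m\sum_if(\xi_{ik})\ge1.5\qquad\text{for all }k .
\end{equation}
The first bound places $\tau$ between $8$ and $10$ times $\kappa^2\mu^2\|\X^*\|_F^2/q$. By \eqref{incoh}, therefore,
\begin{equation}\label{tau}
8\max_k\|\x_k^*\|^2\le\tau\le10\kappa^4\mu^2r\gamma .
\end{equation}

\subsubsection{Conditioning}
From now on, condition on values of the $\xi_{ik}$ that satisfy \eqref{event}. The weights are then constants in $[0,\tau]$, and the $\a_{ik}$ are independent with laws $\mathcal N(\xi_{ik}\uu_k,\I-\uu_k\uu_k')$. In particular, $\E[\a_{ik}\a_{ik}'\mid\xi]=\I+(\xi_{ik}^2-1)\uu_k\uu_k'$. With $\bar w$ denoting the average weight, it follows that
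\[
\E[\Y_U\mid\xi]=\bar w\I+\bS,\qquad
\bS:=\frac1q\sum_k\beta_k\,\x_k^*{\x_k^*}',\qquad
\beta_k:=\frac1m\sum_i(\xi_{ik}^4-\xi_{ik}^2)\indic_{\{y_{ik}^2\le\tau\}} .
\]
By \eqref{tau}, the sum defining $\beta_k$ retains every term with $\xi_{ik}^2\le8$. Any other term that it retains is positive. So $\beta_k\ge1.5$ by \eqref{event}. Thus $\bS$ is positive semidefinite of rank $r$, with $\bP\bS=0$ and $\lambda_r(\bS)\ge1.5\gamma$.

Apply Lemma~\ref{lem:cov}, conditionally, to $\z_{ik}:=\sqrt{w_{ik}/(mq)}\,\a_{ik}$. For a unit vector $\vv$, the Gaussian variable $\vv'\a_{ik}$ has variance at most one and mean at most $|\xi_{ik}|$ in magnitude. So we can take $K^2=C\tau/(mq)$ and $L^2=\frac{C\tau}{mq}\sum_{ik}(1+\xi_{ik}^2)\le C\tau$. By \eqref{tau} and the lower bound on $mq$, w.p. at least $1-e^{-n}$, the matrix $\bE:=\Y_U-\bar w\I-\bS$ satisfies
\[
\|\bE\|\le C\tau\sqrt{n/(mq)}\le0.1\,\dinit\gamma .
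\]

\subsubsection{Rank and subspace}
By Weyl's inequality, the top $r$ eigenvalues of $\Y_U-\bar w\I=\bS+\bE$ are at least $1.4\gamma$, and the other $n-r\ge1$ lie in $[-0.1\gamma,0.1\gamma]$. Since $\omega=1.3\gamma$, this gives $\hat r=r$. Let $\bm\Lambda$ be the diagonal matrix of the top $r$ eigenvalues, so that $\U^0\bm\Lambda=(\bS+\bE)\U^0$. Multiplying by $\bP$ gives $\bP\U^0=\bP\bE\U^0\bm\Lambda^{-1}$. Hence $\SE(\U^*,\U^0)\le\|\bE\|/(1.4\gamma)\le\dinit$. \qed

\subsection{Proof of Claim \ref{cl:descent}}
The next lemma contains everything that we need to know about the estimated signs.

\begin{lemma}[Residual]\label{lem:mean}
Fix $\x,\xhat\in\mathbb R^n$ such that $\h:=\x-\xhat$ satisfies $\|\h\|\le\delta\|\x\|$ with $\delta<1$. For $\a\sim\mathcal N(0,\I_n)$, let $\rho:=\sign(\a'\xhat)|\a'\x|-\a'\xhat$. Then
\[
|\rho|\le|\a'\h|\qquad\text{and}\qquad\|\E[\rho\,\a]-\h\|\le2\delta\|\h\| .
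\]
\end{lemma}

We drop the superscript $t$, so that $\hat\X=\U\R\B$. Negating a column of $\X^*$ leaves the measurements, the singular values, the column span and \eqref{incoh} unchanged. We may therefore assume that the columns of $\HH:=\X^*-\hat\X$ satisfy $\|\h_k\|\le\delta\|\x_k^*\|$. Put $\ell:=\delta\sqrt r\,\smax$. Then
\begin{equation}\label{H}
\|\HH\|_F\le\ell\le0.1\smin,\qquad\|\h_k\|\le\ell\mu/\sqrt q .
\end{equation}
Since $\sigma_r(\R)=\sigma_r(\hat\X)\ge\smin-\|\HH\|$ and $\|\R\b_k\|=\|\xhat_k\|\le1.1\|\x_k^*\|$, we also have
\begin{equation}\label{R}
\sigma_r(\R)\ge0.9\smin,\qquad\|\b_k\|\le2\kappa\mu\sqrt{r/q}.
\end{equation}

\subsubsection{The normal equations}
Identify $n\times r$ matrices with vectors in $\mathbb R^{nr}$, and let $\bphi_{ik}$ be the vector that corresponds to $\a_{ik}\b_k'$. Let $\rho_{ik}:=\sign(\a_{ik}'\xhat_k)y_{ik}-\a_{ik}'\xhat_k$, and write $\hat\U^{t+1}=\U\R+\Del$. Since $\U\R\b_k=\xhat_k$, the increment $\Del$ minimizes $\sum_{ik}(\rho_{ik}-\bphi_{ik}'\Del)^2$. Equivalently,
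\[
\M\Del=\D,\qquad\text{where}\quad\M:=\frac1m\sum_{ik}\bphi_{ik}\bphi_{ik}',\qquad\D:=\frac1m\sum_{ik}\rho_{ik}\bphi_{ik}.
\]
Because $\B\B'=\I$, we have $\sum_k\|\W\b_k\|^2=\|\W\|_F^2$ for every $n\times r$ matrix $\W$. This says that $\E\M=\I$. As a matrix, $\E\D=\sum_k\E[\rho_{1k}\a_{1k}]\b_k'$. So Lemma~\ref{lem:mean} and $\|\B\|=1$ give
\begin{equation}\label{bias}
\|\E\D-\HH\B'\|_F\le2\delta\|\HH\|_F\le2\eta\ell .
\end{equation}

\subsubsection{Concentration}
Consider the independent vectors
\[
\z_{ik}:=\frac1{\sqrt m}\begin{bmatrix}\bphi_{ik}\\ \rho_{ik}/\ell\end{bmatrix}\in\mathbb R^{nr+1},
\qquad\text{for which}\qquad
\sum_{ik}\z_{ik}\z_{ik}'=\begin{bmatrix}\M&\D/\ell\\ \D'/\ell&*\end{bmatrix}.
\]
For a unit vector $\vv=(\W,\alpha)$, we have $\sqrt m\,\vv'\z_{ik}=\a_{ik}'\W\b_k+\alpha\rho_{ik}/\ell$. Since $|\rho_{ik}|\le|\a_{ik}'\h_k|$,
\[
\|\vv'\z_{ik}\|_{\psi_2}^2\le\frac Cm\Big(\|\W\b_k\|^2+\frac{\|\h_k\|^2}{\ell^2}\Big).
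\]
By \eqref{H} and \eqref{R}, these quantities sum to at most $C$, and each is at most $C\kappa^2\mu^2r/(mq)$. Thus Lemma~\ref{lem:cov} applies with $L=C$ and $K^2d\le C\kappa^2\mu^2nr^2/(mq)$. By the assumption on $mq$, the deviation that it allows is at most $\eta$. We read off the two upper blocks and use \eqref{bias}. W.p. at least $1-e^{-n}$,
\begin{equation}\label{MD}
\|\M-\I\|\le\eta,\qquad\|\D-\HH\B'\|_F\le3\eta\ell .
\end{equation}

\subsubsection{The new subspace}
As $\eta\le0.1$, the matrix $\M$ is invertible and $\|\D\|_F\le1.3\ell$. Hence
\begin{equation}\label{Delta}
\|\Del\|_F\le2\ell,\qquad\|\Del-\D\|_F\le2\eta\ell ,
\end{equation}
where the second bound uses $\Del-\D=(\I-\M)\Del$. Next, $\U\R=\hat\X\B'=\X^*\B'-\HH\B'$ and $\bP\X^*=0$. So, by \eqref{H}, \eqref{R}, \eqref{MD} and \eqref{Delta},
\[
\|\bP\hat\U^{t+1}\|=\|\bP(\Del-\HH\B')\|\le5\eta\ell,\qquad
\sigma_r(\hat\U^{t+1})\ge\sigma_r(\R)-\|\Del\|_F\ge0.7\smin .
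\]
We conclude that
\[
\SE(\U^*,\U^{t+1})\le\frac{\|\bP\hat\U^{t+1}\|}{\sigma_r(\hat\U^{t+1})}\le\frac{5\eta\ell}{0.7\smin}\le8\kappa\sqrt r\,\eta\,\delta .
\]
This proves the claim. \qed

\subsection{Time complexity}\label{sec:time}
Solve the normal equations by the recursion $\Del_0=0$, $\Del_{j+1}=\D+(\I-\M)\Del_j$. One step costs $O(mqnr)$ and, by \eqref{MD}, divides the error by at least ten. So $O(\log(1/\epsilon))$ steps give relative accuracy $\epsilon$. Stopping early does not affect Theorem~\ref{thm}. Indeed, the proof used $\Del$ only through \eqref{Delta}, and by induction every $\Del_j$ with $j\ge1$ satisfies \eqref{Delta}.

At iteration $t$, the RWF gradient steps cost $O(mqr\,T_{RWF,t})$, and $T_{RWF,t}=O(\log(1/\epsilon))$ when $\epsilon\le\dinit$. The products ${\U^t}'\a_{ik}$, the RWF initializations, the signs and the QR steps cost $O(mqnr)$ together. The iterations thus cost $O(mqnr\log^2(1/\epsilon))$ in all. The initialization is one partial SVD of the $n\times mq$ matrix with columns $\sqrt{w_{ik}}\,\a_{ik}$. For this we keep the accounting convention of \cite[Remark 2.3]{nnv}, which charges $O(mqnr\log(1/\dinit))$.

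\section{Conclusions and Future Work}\label{sec:concl}
Given the guarantee for its standard PR subroutine, the convergence of AltMinLowRaP follows from two applications of one covariance bound and a calculation in the plane. The argument uses a fresh batch at each step, and it uses Gaussianity for both the conditioning and the planar calculation. It would be interesting to find a comparably short analysis that allows measurements to be reused.

\appendices
\section{Proofs of the Lemmas from Sec.~\ref{sec:proof}}\label{app:lemmas}

\subsection{Facts used in the proofs}
The first three facts are from \cite[Ch.~2 and Ch.~4]{versh}.
\begin{enumerate}
\item For a sub-Gaussian variable $Z$, both $|\E Z|$ and $\|Z-\E Z\|_{\psi_2}$ are at most $C\|Z\|_{\psi_2}$, and $\|Z^2-\E Z^2\|_{\psi_1}\le C\|Z\|_{\psi_2}^2$.

\item (Hoeffding and Bernstein.) Let $Z_j$ be independent and centered, and let $u>0$. Each of the following holds w.p. at least $1-2e^{-u}$:
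\[
\Big|\sum_jZ_j\Big|\le C\Big(u\sum_j\|Z_j\|_{\psi_2}^2\Big)^{1/2},\qquad
\Big|\sum_jZ_j\Big|\le C\Big(u\sum_j\|Z_j\|_{\psi_1}^2\Big)^{1/2}+Cu\max_j\|Z_j\|_{\psi_1}.
\]

\item There is a set $\mathcal V$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|\bm A\|\le2\max_{\vv\in\mathcal V}|\vv'\bm A\vv|$ for every symmetric $d\times d$ matrix $\bm A$.

\item (RWF with bounded noise \cite[Theorem 2]{rwf}.) Fix $\g\in\mathbb R^r$. Let $y_i=|\tilde\a_i'\g|+\nu_i$ for $i\le m$, where the $\tilde\a_i$ are independent $\mathcal N(0,\I_r)$ vectors and $m\ge Cr$. W.p. at least $1-Ce^{-cm}$, if $\|\bm\nu\|\le c\sqrt m\|\g\|$, then the iterates $\z^{(j)}$ of RWF, run with a small enough constant step size, satisfy
\[
\dist(\z^{(j)},\g)\le C\big(\|\bm\nu\|/\sqrt m+(1-c)^j\|\g\|\big)\qquad\text{for all }j .
\]
\end{enumerate}

\subsection{Proofs of Lemmas \ref{lem:B}, \ref{lem:cov} and \ref{lem:mean}}

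\begin{proof}[Proof of Lemma~\ref{lem:B}]
If $\x_k^*=0$, then its measurements vanish and RWF returns zero. Otherwise, write $\x_k^*=\U^t\g+\e$ with $\g:={\U^t}'\x_k^*$. Then $\|\e\|\le\delta_t\|\x_k^*\|$ and $\|\x_k^*\|/2\le\|\g\|\le\|\x_k^*\|$. The vectors $\tilde\a_i:={\U^t}'\a_{ik}$ are independent standard Gaussians, and $y_{ik}=|\tilde\a_i'\g|+\nu_i$ with $|\nu_i|\le|\a_{ik}'\e|$. By Bernstein's inequality, $\|\bm\nu\|\le2\sqrt m\|\e\|\le4\delta_t\sqrt m\|\g\|$ w.p. at least $1-2e^{-cm}$. Fact 4 and the choice of $T_{RWF,t}$ now give $\dist(\bhat_k^t,\g)\le C\delta_t\|\x_k^*\|$. Finally, $\dist(\xhat_k^t,\x_k^*)\le\dist(\bhat_k^t,\g)+\|\e\|$. Take a union bound over $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Fix $\vv\in\mathcal V$, and write $\vv'\z_j=p_j+\zeta_j$ with $p_j:=\E[\vv'\z_j]$. Then
\[
(\vv'\z_j)^2-\E(\vv'\z_j)^2=(\zeta_j^2-\E\zeta_j^2)+2p_j\zeta_j .
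\]
We have $\|\zeta_j\|_{\psi_2}\le K$. So, by Fact 1, both $\sum_j\|\zeta_j\|_{\psi_2}^4$ and $\sum_jp_j^2\|\zeta_j\|_{\psi_2}^2$ are at most $CK^2L^2$. With $u=5d$, apply Bernstein's inequality to the sum of the first terms and Hoeffding's to the sum of the second. The total has magnitude at most $C(LK\sqrt d+K^2d)$, except with probability $4e^{-5d}$. Fact 3 and $4\cdot9^de^{-5d}\le e^{-d}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We have $\rho=\sign(\a'\xhat)(|\a'\x|-|\a'\xhat|)$, which gives the first bound. The second is trivial if $\x=0$. Otherwise, the angle $\theta$ between $\x$ and $\xhat$ is less than $\pi/2$ and $\sin\theta\le\|\h\|/\|\x\|\le\delta$. Hence $\theta\le\pi\delta/2$.

Let $\bar\a$ be the projection of $\a$ onto a plane through the origin that contains $\x$ and $\xhat$. Let $\mathcal F$ be the event that $\a'\x$ and $\a'\xhat$ have different signs. It depends only on the direction of $\bar\a$, so it has probability $\theta/\pi\le\delta/2$ and is independent of $\|\bar\a\|$. The variable $\rho-\a'\h$ is a function of $\bar\a$, vanishes outside $\mathcal F$, and has magnitude at most $2\|\h\|\|\bar\a\|$. Since $\a-\bar\a$ is centered and independent of $\bar\a$,
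\[
\|\E[\rho\,\a]-\h\|=\|\E[(\rho-\a'\h)\,\bar\a]\|\le2\|\h\|\;\E\|\bar\a\|^2\;\Pr(\mathcal F)\le2\delta\|\h\| .\qedhere
\]
\end{proof}

\section{Why the Failure Probability Depends on $T$}\label{app:T}
Fix $\X^*$ and $m$. Let $\chi$ be the RWF step size, and suppose that $r\ge3$ and $\chi r^2\ge3$. We show that the probability of the conclusion of Theorem~\ref{thm} tends to zero as $T\to\infty$.

RWF \cite[Algorithm 1]{rwf} computes $\lambda_0=r\sum_iy_i/\sum_i\|\tilde\a_i\|_1$ and starts at $\lambda_0$ times the leading unit eigenvector of $\sum_iy_i\tilde\a_i\tilde\a_i'\indic_{\{\lambda_0<y_i<5\lambda_0\}}$. It then repeats
\[
\z\leftarrow\z-\frac{\chi}{m}\sum_i\big(\tilde\a_i'\z-y_i\,\sign(\tilde\a_i'\z)\big)\tilde\a_i .
\]
Take a nonzero column, and rescale so that $\|\x_k^*\|=1$. Suppose that $\SE(\U^*,\U^t)\le1/2$, and use the notation of the proof of Lemma~\ref{lem:B}. Some coordinate of $\g$, say the first, has magnitude $s\in[1/(2\sqrt r),1]$. Let $\mathcal K:=\{\z:|z_1|\ge\max(2s,\|\z\|/2)\}$.

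Consider the data $\tilde\a_i=(2r,0,\dots,0)'$ and $y_i=2rs$ for all $i$. RWF starts at $\pm(rs,0,\dots,0)'$, in the interior of $\mathcal K$. A step from $\z\in\mathcal K$ changes only the first coordinate, whose new magnitude is at least $(2\chi r^2-1)|z_1|\ge5|z_1|$.

Now perturb each datum by at most a small enough $\alpha=\alpha(r,\chi)>0$. The starting point stays in $\mathcal K$. For $\z\in\mathcal K$, the signs of the $\tilde\a_i'\z$ are unchanged, and so the result of a step moves by at most $|z_1|$. Its first coordinate thus has magnitude at least $4|z_1|$, and its other coordinates have norm at most $3|z_1|$. All iterates therefore remain in $\mathcal K$, and $\dist(\xhat_k^t,\x_k^*)\ge s\ge1/(2\sqrt r)$.

Such data occur if, for all $i$, $\tilde\a_i$ is within $\alpha/2$ of $(2r,0,\dots,0)'$ and $|\a_{ik}'\e|\le\alpha/2$. Given the past, this has probability at least some $p>0$ that does not depend on $t$ or $\U^t$. Let $t_0$ satisfy $C_1\delta_{t_0}<1/(2\sqrt r)$. The conclusion of Theorem~\ref{thm} then has probability at most $(1-p)^{T-t_0}$.

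\begin{thebibliography}{12}

\bibitem{nnv}
S.~Nayer, P.~Narayanamurthy, and N.~Vaswani, ``Provable low rank phase retrieval,'' \emph{IEEE Trans. Info. Th.}, 2020. arXiv:1902.04972.

\bibitem{twf}
Y.~Chen and E.~Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' in \emph{NIPS}, 2015.

\bibitem{rwf}
H.~Zhang, Y.~Zhou, Y.~Liang, and Y.~Chi, ``A nonconvex approach for phase retrieval: Reshaped Wirtinger flow and incremental algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~141, pp.~1--35, 2017. Numbering follows arXiv:1605.07719.

\bibitem{lrpr_tsp}
N.~Vaswani, S.~Nayer, and Y.~C. Eldar, ``Low rank phase retrieval,'' \emph{IEEE Trans. Sig. Proc.}, 2017. arXiv:1608.04141.

\bibitem{versh}
R.~Vershynin, \emph{High-Dimensional Probability: An Introduction with Applications in Data Science}. Cambridge University Press, 2018.

\bibitem{nv}
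S.~Nayer and N.~Vaswani, ``Sample-efficient low rank phase retrieval,'' \emph{IEEE Trans. Info. Th.}, 2021. arXiv:2006.06198.

\bibitem{altgdmin}
S.~Nayer and N.~Vaswani, ``Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections,'' arXiv:2102.10217.

\bibitem{simple}
N.~Vaswani, ``Efficient federated low rank matrix recovery via alternating GD and minimization: A simple proof,'' arXiv:2306.17782.

\bibitem{jns}
P.~Jain, P.~Netrapalli, and S.~Sanghavi, ``Low-rank matrix completion using alternating minimization,'' in \emph{STOC}, 2013.

\bibitem{njs}
P.~Netrapalli, P.~Jain, and S.~Sanghavi, ``Phase retrieval using alternating minimization,'' in \emph{NIPS}, 2013. arXiv:1306.0160.

\bibitem{luli}
Y.~M. Lu and G.~Li, ``Phase transitions of spectral initialization for high-dimensional nonconvex estimation,'' arXiv:1702.06435.

\bibitem{cpt}
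K.~A. Chandrasekher, A.~Pananjady, and C.~Thrampoulidis, ``Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective,'' arXiv:2109.09859.

\end{thebibliography}
\end{document}
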